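\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\beps}{\boldsymbol{\varepsilon}}
\newcommand{\wh}{\widehat}
\newcommand{\var}{\mathrm{var}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\sumi}{\sum_{i=1}^n}

\newtheorem{theorem}{\underline{\bf Theorem}}
\newtheorem{lemma}{\underline{\bf Lemma}}
\theoremstyle{definition}
\newtheorem{assumption}{\underline{\bf Assumption}}
\newtheorem{remark}{\underline{\bf Remark}}
\newtheorem{example}{Example}

\title{\bf A short proof of the asymptotic optimality of model averaging
by cross-validation with a Lipschitz loss}
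\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yu, Zhang and Liang (2025) showed that model averaging by cross-validation
(MACV) is asymptotically optimal for a fixed number of candidate models, a
Lipschitz loss and possibly dependent data. Their theorem assumes moment bounds,
sufficiently strong misspecification, and stochastic Lipschitz conditions on two
normalized processes. We give a one-page proof that uses only the
Cauchy--Schwarz and Markov inequalities and a finite grid of weights. It needs
one of the two stochastic Lipschitz conditions, and it yields optimality for the
realized loss as well as for the risk. An example shows that the remaining
condition cannot be deleted. Under explicit boundedness, moment, mixing and rate
conditions, the argument extends to a divergent number of candidate models
without a Bernstein-type inequality.
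\end{abstract}

\noindent{\it Keywords:} Asymptotic optimality; Cross-validation; Dependent
data; Misspecification.

\section{Introduction}\label{sec:intro}

Model averaging combines the predictions of several candidate models. The usual
justification of a data-driven weight vector is asymptotic optimality: its risk,
divided by that of the best infeasible weight vector, tends to one. For linear
regression, results of this kind were obtained by \citet{Li1987} for model
selection and by \citet{Hansen2007}, \citet{Wan2010} and \citet{HR2012} for
model averaging. \citet{Zhang2013} allowed dependent data, and \citet{LuSu2015}
treated the check loss.

\citet{YZL2025}, hereafter YZL, placed such problems in one framework, in which
the loss need not be smooth or convex and the subjects need not be independent.
Their main result, Theorem~2, establishes the asymptotic optimality of MACV for
a fixed number $S$ of candidate models. Its proof rests on the stochastic
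equicontinuity theory of \citet{Newey1991}, for which two normalized processes
are assumed to be Lipschitz in the weights. To let $S$ diverge, YZL develop a
Bernstein-type inequality from those of \citet{MM1996} and \citet{MPR2009}. More
recently, \citet{WFJ2025} and \citet{YLZ2026} obtained non-asymptotic results for
general losses in high-dimensional regression. Both assume independent
observations, so neither covers the theorem of YZL.

This article looks for a short route to that theorem. A proof has to deal with
three matters.
\begin{enumerate}
\item[(a)] \emph{The error from estimating the candidate models must be
negligible for all weight vectors at once.}
\item[(b)] \emph{The same must hold for the noise in the validation responses,
although its variance is bounded only pointwise in the weights.}
\item[(c)] \emph{These approximations must be turned into a statement about the
minimizer of the criterion.}
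\end{enumerate}
Our contribution has three parts.
\begin{enumerate}
\item[(i)] \emph{We prove Theorem~2 of YZL under a subset of its assumptions,
and obtain optimality for the loss at the same time. In (a), the error is
dominated by a random variable that does not involve the weights, so no
equicontinuity is needed. Part (b) takes one variance bound on a finite grid,
and (c) takes one chain of inequalities. No auxiliary lemma or uniform
convergence theorem is invoked.}
\item[(ii)] \emph{We show by example that the theorem fails if the one
equicontinuity condition that we retain is deleted.}
\item[(iii)] \emph{Under boundedness, moment, mixing and rate conditions, we
treat divergent $S$ by changing only step (b). The bounded function
$\exp(x-x^2)$ takes the place of a Bernstein-type inequality.}
\end{enumerate}

The individual devices are known. The comparison with a limiting risk is that of
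YZL. Bounding an average by the worst candidate model is familiar from
\citet{Wan2010}, and the comparison of ratios goes back at least to
\citet{Li1987}. Our grid step is the elementary Lipschitz case of the argument
of \citet{Newey1991}, written out in full. What we add is an arrangement of
these devices that makes the remaining machinery unnecessary. Our comparisons
with YZL are based on their main text; we did not have access to their
supplement.

Section~\ref{sec:model} describes the framework. Sections~\ref{sec:fixed}
and~\ref{sec:div} state the results for fixed and divergent $S$, respectively.
Section~\ref{sec:disc} contains a short discussion. The Appendix gives complete
proofs, and that of the main theorem is contained in Section~\ref{app:fixed}.

\section{Model averaging based on CV under a general loss}\label{sec:model}

We use the framework and notation of YZL. Subject $i\in\{1,\ldots,n\}$ has an
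$n_i$-dimensional response $\Y_i$, a nonrandom parameter of interest $\f_{0,i}$,
and a value $\Y_i^0$ to be predicted. Candidate model $s\in\{1,\ldots,S\}$
provides a full-sample estimator $\wh\f_{(s),i}$, a leave-subject-out estimator
$\wh\f_{(s),i}^{[-i]}$, and their nonrandom limiting value $\f^*_{(s),i}$. For
$\w$ in $\calW=\{\w\in[0,1]^S:\sum_s w_s=1\}$, put
\[
\wh\f_i(\w)=\sum_{s=1}^S w_s\wh\f_{(s),i},\qquad
\wh\f_{i,[-i]}(\w)=\sum_{s=1}^S w_s\wh\f_{(s),i}^{[-i]},\qquad
\f_i^*(\w)=\sum_{s=1}^S w_s\f^*_{(s),i}.
\]
These vectors and $\f_{0,i}$ lie in the parameter space of a measure of
divergence $-2Q(\cdot,\cdot)$. The loss and the risk are
\[
L_n(\w)=-2\sumi\left[\E_{\Y_i^0}Q\{\Y_i^0,\wh\f_i(\w)\}
-\E Q(\Y_i,\f_{0,i})\right],\qquad R_n(\w)=\E L_n(\w),
\]
where $\E_{\Y_i^0}$ integrates the first argument of $Q$ against the
distribution of $\Y_i^0$. The MACV weight vector $\wh\w$ is a minimizer over
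$\calW$ of
\[
\calC_n^0(\w)=-2\sumi\left[Q\{\Y_i,\wh\f_{i,[-i]}(\w)\}-Q(\Y_i,\f_{0,i})\right].
\]
The terms $Q(\Y_i,\f_{0,i})$ do not affect the minimizer.

Write $\varepsilon_i(\w)=Q\{\Y_i,\f_i^*(\w)\}-Q(\Y_i,\f_{0,i})$ and
$\beps(\w)=\{\varepsilon_1(\w),\ldots,\varepsilon_n(\w)\}^\top$. The limiting
risk, its infimum and the normalized validation process are
\[
R_n^*(\w)=-2\sumi\E\varepsilon_i(\w),\qquad
\xi_n=\inf_{\w\in\calW}R_n^*(\w),\qquad
\wh q_n(\w)=\frac{-2\sumi\varepsilon_i(\w)}{R_n^*(\w)}.
\]
As in Theorem~2 of YZL, we are concerned with the misspecified case $\xi_n>0$.
The discrepancy between the observed and the predicted responses is measured by
\[
\nu_n=\sup_{\w\in\calW}\left|\sumi
\E\left[Q\{\Y_i,\f_i^*(\w)\}-Q\{\Y_i^0,\f_i^*(\w)\}\right]\right|.
\]

\section{Asymptotic optimality for fixed $S$}\label{sec:fixed}

\subsection{Assumptions and the main theorem}

Limits are taken as $n\to\infty$. We write $\|\cdot\|$ for the Euclidean norm of
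a vector and the spectral norm of a matrix. The positive constant $c_1$ does not
depend on $n$, $i$ or $s$, and $a_n$ is a positive sequence.

\begin{assumption}\label{as:est}
For all $n$, $i$ and $s$, both $\E^{1/2}\|\wh\f_{(s),i}-\f^*_{(s),i}\|^2$ and
$\E^{1/2}\|\wh\f^{[-i]}_{(s),i}-\f^*_{(s),i}\|^2$ are at most $c_1/a_n$.
\end{assumption}

\begin{assumption}\label{as:loss}
(i) Each $\w\in\calW$ has a finite $u(\w)$ with
$\|\cov\{\beps(\w)\}\|\le u(\w)$ for all $n$.
(ii) For $\Z_i\in\{\Y_i,\Y_i^0\}$ and all $\f,\f'$ in the parameter space,
$|Q(\Z_i,\f)-Q(\Z_i,\f')|\le K(\Z_i)\|\f-\f'\|$, where
$\E^{1/2}K(\Z_i)^2\le c_1$.
\end{assumption}

\begin{assumption}\label{as:equi}
For some $\wh K_n=O_p(1)$, we have
$|\wh q_n(\w)-\wh q_n(\w')|\le\wh K_n\|\w-\w'\|$ whenever $\w,\w'\in\calW$.
\end{assumption}

\begin{assumption}\label{as:rate}
Each of $n/a_n$, $n^{1/2}$ and $\nu_n$ is $o(\xi_n)$.
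\end{assumption}

All four assumptions are contained in the hypotheses of Theorem~2 of YZL. The
first bound in Assumption~\ref{as:est} is their definition of $\f^*_{(s),i}$,
and the second is part of their Assumption~1. Assumptions~\ref{as:loss}
and~\ref{as:rate} are their Assumptions~2 and~4. Assumption~\ref{as:equi} is one
half of their Assumption~3. We omit the other half, which imposes the same
condition on
\[
\wh d_n(\w)=\calC_n^0(\w)/R_n^*(\w)-\wh q_n(\w),
\]
the process that contains the leave-subject-out estimators. We also omit the
boundedness of $\f^*_{(s),i}$ and $\f_{0,i}$.

\begin{theorem}[\bf Asymptotic optimality]\label{th:fixed}
If $S$ is fixed and Assumptions~\ref{as:est}--\ref{as:rate} hold, then
\begin{equation}\label{eq:opt}
\frac{R_n(\wh\w)}{\inf_{\w\in\calW}R_n(\w)}\to1
\qquad\text{and}\qquad
\frac{L_n(\wh\w)}{\inf_{\w\in\calW}L_n(\w)}\to1
\end{equation}
in probability.
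\end{theorem}

The proof is in Section~\ref{app:fixed}. The first limit in \eqref{eq:opt} is
the conclusion of Theorem~2 of YZL. The second concerns the loss of the predictor
fitted to the sample at hand. Both follow because $\calC_n^0$, $L_n$ and $R_n$
all lie between $(1-\Delta_n)R_n^*$ and $(1+\Delta_n)R_n^*$ for a single random
variable $\Delta_n=o_p(1)$.

\begin{remark}
The proof does not use the way in which $\wh\f^{[-i]}_{(s),i}$ is computed. It
therefore applies to $J$-fold cross-validation, and to approximations such as
the SEAL method of YZL, whenever the resulting predictions satisfy
Assumption~\ref{as:est}.
\end{remark}

\subsection{The role of the remaining equicontinuity condition}

One may ask whether the condition on $\wh q_n$ can be deleted along with the
condition on $\wh d_n$. It cannot, at this level of generality.

\begin{example}\label{ex:need}
Let $S=n_i=2$ and $b=n^{-1/3}$, and let $U$ be uniform on $[-1,2]$. Put
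$\Y_i=(U,b)^\top$ and $\f_{0,i}=\E\Y_i=(1/2,b)^\top$ for all $i$, and define
$\Y_i^0$ in the same way from an independent copy of $U$. Take
\[
-2Q(\mathbf y,\f)=\min(|y_1-f_1|,|y_2|)+|y_2-f_2|.
\]
Let the two candidate models ignore the data and predict $(0,3b/2)^\top$ and
$(1,2b)^\top$, so that $\wh d_n\equiv0$. Write $\w=(1-t,t)^\top$. Since
$\E\min(|U-t|,b)$ is constant for $t\in[0,1]$,
\[
R_n(\w)=R_n^*(\w)=nb(1+t)/2,\qquad \xi_n=n^{2/3}/2 .
\]
Thus Assumptions~\ref{as:est}, \ref{as:loss}(ii) and~\ref{as:rate} hold with
$a_n=n$, $K\equiv1$ and $\nu_n=0$. Up to a nonrandom term, $2\varepsilon_i(\w)$
equals $(b-|U-t|)_+-(b-|U-1/2|)_+$. This variable is bounded by $b$ in absolute
value and is nonzero with probability at most $4b/3$. Hence
$\|\cov\{\beps(\w)\}\|=n\,\var\{\varepsilon_1(\w)\}\le nb^3/3=1/3$, which gives
Assumption~\ref{as:loss}(i).

MACV minimizes $\min(|U-t|,b)+bt/2$ over $t\in[0,1]$. If $U\in[0,1]$, then
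$\min(|U-t|,b)\ge b|U-t|$, so the unique minimizer is $t=U$ and the risk ratio
is $1+U$. For every $n$, the ratio is therefore at least $3/2$ with probability
at least $1/6$.
\end{example}

\section{Asymptotic optimality with divergent $S$}\label{sec:div}

Now let $S$ depend on $n$, and put
$z_i(\w)=\varepsilon_i(\w)-\E\varepsilon_i(\w)$. The mixing coefficient of two
random vectors $X$ and $X'$ is the supremum of $|P(A\cap B)-P(A)P(B)|$ over
$A\in\sigma(X)$ and $B\in\sigma(X')$. We keep Assumption~\ref{as:loss}(ii) and
replace the other assumptions by the following ones.

\begin{assumption}\label{as:est:div}
For a fixed $r\ge2$ and all $n$, $i$ and $s$, both
$\E^{1/r}\|\wh\f_{(s),i}-\f^*_{(s),i}\|^r$ and
$\E^{1/r}\|\wh\f^{[-i]}_{(s),i}-\f^*_{(s),i}\|^r$ are at most $c_1/a_n$.
Moreover, $\|\f^*_{(s),i}\|\le c_1$ and $\|\f_{0,i}\|\le c_1$.
\end{assumption}

\begin{assumption}\label{as:mix}
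For all large $n$, the set $\{1,\ldots,n\}$ has a partition into ordered groups
$I$ of size $|I|\ge n_\alpha$ with the following property. For every
$\w\in\calW$, every group $I$ and every $i\in I$, the mixing coefficient of
$z_i(\w)$ and $\{z_j(\w):j\text{ precedes }i\text{ in }I\}$ is at most
$c_1e^{-|I|}$.
\end{assumption}

\begin{assumption}\label{as:rate:div}
With $\tau_n=n/\xi_n$ and $H_n=\min\{S\log(2+\tau_n),\ \tau_n^2\log(2S)\}$,
\[
S^{1/r}\tau_n/a_n\to0,\qquad \tau_n^2H_n/n_\alpha\to0,\qquad \nu_n/\xi_n\to0 .
\]
\end{assumption}

For independent subjects, Assumption~\ref{as:mix} holds with one group and
$n_\alpha=n$. Suppose instead that the strong mixing coefficient of
$\{z_i(\w)\}$ at each lag $k$ is at most $c_1\exp(-c_0k^\beta)$, uniformly in $n$
and $\w$, for some $c_0,\beta>0$. Take as groups the residue classes modulo
$k=\lceil(8n/c_0)^{1/(\beta+1)}\rceil$. For large $n$, their sizes lie between
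$\lfloor n/k\rfloor$ and $2n/k\le c_0k^\beta$. The assumption then holds with
$n_\alpha=\lfloor n/k\rfloor$, the effective sample size of \citet{MM1996}.

\begin{theorem}[\bf Asymptotic optimality under divergent $S$]\label{th:div}
Under Assumptions~\ref{as:loss}(ii) and \ref{as:est:div}--\ref{as:rate:div},
both limits in \eqref{eq:opt} hold in probability.
\end{theorem}

The proof is in Section~\ref{app:div}. Theorem~\ref{th:div} is a counterpart of
Theorem~5 of YZL. The hypotheses of that theorem appear only in their supplement,
so we do not claim that ours are implied by them. A comparison can be made with
the five rate conditions displayed in their Corollary~1, where
$a_n=(n/\bar q)^{1/2}$ in their notation. For the same $n_\alpha\to\infty$, the
first, second and fifth of these imply Assumption~\ref{as:rate:div} with $r=4$.
The other two have no analogue here.

\section{Discussions}\label{sec:disc}

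The estimators enter both theorems only through the largest estimation error
among the candidate models. The dependence among subjects enters only through the
statement $\sup_{\w\in\calW}|\wh q_n(\w)-1|=o_p(1)$, which involves no estimator.
To cover another dependence structure, it suffices to verify that statement and
keep the rest of the proof. Example~\ref{ex:need} shows that some condition
beyond a bound on $\cov\{\beps(\w)\}$ is needed for this purpose.

\appendix
\section{Proofs}

\subsection{Proof of Theorem \ref{th:fixed}}\label{app:fixed}

\emph{Step 1: estimation error.} Define
\[
D_n=2\sumi K(\Y_i)\max_s\|\wh\f^{[-i]}_{(s),i}-\f^*_{(s),i}\|,\qquad
D_n^0=2\sumi \E\{K(\Y_i^0)\}\max_s\|\wh\f_{(s),i}-\f^*_{(s),i}\| .
\]
The norm of a weighted average is at most the largest of the norms. Hence
Assumption~\ref{as:loss}(ii) and the definition of $\nu_n$ give, for all
$\w\in\calW$,
\begin{equation}\label{eq:step1}
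|\calC_n^0(\w)-\wh q_n(\w)R_n^*(\w)|\le D_n,\qquad
|L_n(\w)-R_n^*(\w)|\le D_n^0+2\nu_n .
\end{equation}
Taking expectations in the second bound gives
$|R_n(\w)-R_n^*(\w)|\le\E D_n^0+2\nu_n$. By Assumption~\ref{as:est}, each maximum
over $s$ has second moment at most $Sc_1^2/a_n^2$. By the Cauchy--Schwarz
inequality and Assumption~\ref{as:rate},
\begin{equation}\label{eq:ED}
\E D_n+\E D_n^0\le 4c_1^2S^{1/2}n/a_n=o(\xi_n).
\end{equation}

\medskip\noindent
\emph{Step 2: validation noise.} Let $T_n=\sup_{\w\in\calW}|\wh q_n(\w)-1|$.
Given $\delta>0$, fix a finite set $\calG\subset\calW$ that has a point within
distance $\delta$ of each $\w\in\calW$. By Assumption~\ref{as:equi},
\[
T_n\le\delta\wh K_n+\sum_{\bv\in\calG}|\wh q_n(\bv)-1| .
\]
By Assumptions~\ref{as:loss}(i) and~\ref{as:rate}, each $\wh q_n(\bv)$ has mean
one and variance at most $4n\,u(\bv)/\xi_n^2\to0$, so the finite sum is $o_p(1)$.
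Thus, for every $\eta>0$,
$\limsup_nP(T_n>2\eta)\le\limsup_nP(\wh K_n>\eta/\delta)$. Since
$\wh K_n=O_p(1)$, letting $\delta\downarrow0$ gives $T_n=o_p(1)$.

\medskip\noindent
\emph{Step 3: comparison.} Put $\Delta_n=T_n+(D_n+D_n^0+\E D_n^0+2\nu_n)/\xi_n$.
Then $\Delta_n=o_p(1)$ by Step~2, \eqref{eq:ED}, Markov's inequality and
$\nu_n=o(\xi_n)$. By Step~1 and $R_n^*\ge\xi_n$, each of $\calC_n^0$, $L_n$ and
$R_n$ lies between $(1-\Delta_n)R_n^*$ and $(1+\Delta_n)R_n^*$ throughout
$\calW$. On the event $\{\Delta_n<1\}$, whose probability tends to one, let
$\kappa_n=(1+\Delta_n)/(1-\Delta_n)$. For $F\in\{R_n,L_n\}$ and every
$\w\in\calW$,
\[
0<F(\wh\w)\le\kappa_n\calC_n^0(\wh\w)\le\kappa_n\calC_n^0(\w)\le\kappa_n^2F(\w).
\]
Therefore $1\le F(\wh\w)/\inf_{\w\in\calW}F(\w)\le\kappa_n^2$ on this event, and
$\kappa_n\to1$ in probability. \qed

\subsection{Proof of Theorem \ref{th:div}}\label{app:div}

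Only Step~2 needs a new argument. We use a self-normalized exponential of the
kind found in \citet{BT2008} and \citet{Delyon2009}. Because it is bounded, the
factorization over well-separated indices used by \citet{MM1996} applies to it
without truncation.

\begin{lemma}\label{lem:max}
Let $x_{iv}$, $1\le i\le\ell$, $1\le v\le N$, be centered random variables with
$\E\max_vx_{iv}^2\le\sigma^2$ for every $i$, where $\sigma>0$. Suppose that, for
all $i$ and $v$, the mixing coefficient of $x_{iv}$ and
$(x_{1v},\ldots,x_{i-1,v})$ is at most $c_1e^{-\ell}$. Then, with
$H=\log\{2(1+c_1)N\}$,
\[
\E\max_v\Big|\sum_{i=1}^\ell x_{iv}\Big|\le\sigma(8\ell H)^{1/2}.
\]
\end{lemma}

\begin{proof}
Let $\phi(x)=\exp(x-x^2)$, so that $0<\phi\le e^{1/4}$. Since
$e^{x^2-x}\ge1-x+x^2>0$ and $(1-x+x^2)(1+x+x^2)=1+x^2+x^4\ge1$, we have
$\phi(x)\le1+x+x^2$. Fix $v$ and a real $t$, and put $U_i=\phi(tx_{iv})$. Then
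$\E U_i\le\exp(t^2\sigma^2)$.

If $X\in[0,a]$ and $X'\in[0,a']$ have mixing coefficient $\alpha$, then
\[
\cov(X,X')=\int_0^a\!\!\int_0^{a'}\cov(1_{\{X>y\}},1_{\{X'>y'\}})\,dy'\,dy
\le aa'\alpha .
\]
It follows that
$\E(U_1\cdots U_i)\le\E(U_1\cdots U_{i-1})\,\E U_i+c_1e^{i/4-\ell}$. Iterating,
and using $\E U_j\le e^{1/4}$ in the error terms, we obtain
\begin{equation}\label{eq:prod}
\E\prod_{i=1}^\ell\phi(tx_{iv})
\le\exp(\ell t^2\sigma^2)+c_1\ell e^{-3\ell/4}
\le(1+c_1)\exp(\ell t^2\sigma^2).
\end{equation}
For $\lambda>0$, the definition of $\phi$ gives
\[
\lambda\max_v\Big|\sum_{i=1}^\ell x_{iv}\Big|
\le\lambda^2\sum_{i=1}^\ell\max_vx_{iv}^2
+\log\sum_{v=1}^N\sum_{t=\pm\lambda}\prod_{i=1}^\ell\phi(tx_{iv}).
\]
By Jensen's inequality and \eqref{eq:prod}, the right-hand side has expectation
at most $2\ell\lambda^2\sigma^2+H$. Choose $\lambda^2=H/(2\ell\sigma^2)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:div}]
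The bounds \eqref{eq:step1} hold for any $S$. By Assumption~\ref{as:est:div},
each maximum over $s$ in Step~1 has $L^r$ norm, and hence $L^2$ norm, at most
$S^{1/r}c_1/a_n$. By Assumption~\ref{as:rate:div}, \eqref{eq:ED} therefore holds
with $S^{1/r}$ in place of $S^{1/2}$. Step~3 applies unchanged once we show that
$\E T_n\to0$.

Put $M_n(\w)=\sumi z_i(\w)$, so that $T_n\le2\sup_{\w\in\calW}|M_n(\w)|/\xi_n$.
Let $\bar K_i=K(\Y_i)+\E K(\Y_i)$. Assumptions~\ref{as:loss}(ii)
and~\ref{as:est:div} give $\E^{1/2}\bar K_i^2\le2c_1$ and
\begin{equation}\label{eq:z}
|z_i(\w)|\le2c_1\bar K_i,\qquad
|z_i(\w)-z_i(\bv)|\le\bar K_i\|\f_i^*(\w)-\f_i^*(\bv)\| .
\end{equation}
They also give $\xi_n\le4c_1^2n$, so $\tau_n$ and $H_n$ are bounded away from
zero.

Let $\calG_m$ be the set of weight vectors whose entries are multiples of $1/m$.
It has at most $\min\{(m+1)^S,S^m\}$ elements. We pass to $\calG_m$ by Maurey's
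sampling argument \citep{Pisier1981}, which is standard in convex aggregation
\citep{Tsybakov2003}. Given $\w$, draw $m$ independent model labels with
probabilities $w_1,\ldots,w_S$, and let $\bv\in\calG_m$ be their vector of
relative frequencies. Then $\f_i^*(\bv)$ is the average of $m$ independent
vectors with mean $\f_i^*(\w)$ and norm at most $c_1$, so
$\E_{\bv}\|\f_i^*(\bv)-\f_i^*(\w)\|^2\le c_1^2/m$. Averaging the second bound in
\eqref{eq:z} over $\bv$, with the data held fixed, yields
\[
\sup_{\w\in\calW}|M_n(\w)|\le\max_{\bv\in\calG_m}|M_n(\bv)|
+c_1m^{-1/2}\sumi\bar K_i .
\]
Apply Lemma~\ref{lem:max} to $\{z_i(\bv):i\in I,\ \bv\in\calG_m\}$ for each
group $I$, with $\sigma=4c_1^2$ and $H=\log\{2(1+c_1)|\calG_m|\}$. Since
$\sum_I|I|^{1/2}\le n/n_\alpha^{1/2}$, we get
\[
\E T_n\le8c_1^2\tau_n(8H/n_\alpha)^{1/2}+4c_1^2\tau_nm^{-1/2}.
\]
Fix $\delta>0$ and take $m=\lceil\tau_n^2/\delta^2\rceil$. Then $m=O(\tau_n^2)$
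and $\log(m+1)=O\{\log(2+\tau_n)\}$, so $H=O(H_n)$. The first term tends to zero
by Assumption~\ref{as:rate:div}, and the second is at most $4c_1^2\delta$. As
$\delta$ is arbitrary, $\E T_n\to0$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Bercu and Touati(2008)]{BT2008}
Bercu, B. and Touati, A. (2008). Exponential inequalities for self-normalized
martingales with applications. \emph{Annals of Applied Probability} 18,
1848--1869.

\bibitem[Delyon(2009)]{Delyon2009}
Delyon, B. (2009). Exponential inequalities for sums of weakly dependent
variables. \emph{Electronic Journal of Probability} 14, 752--779.

\bibitem[Hansen(2007)]{Hansen2007}
Hansen, B. E. (2007). Least squares model averaging. \emph{Econometrica} 75,
1175--1189.

\bibitem[Hansen and Racine(2012)]{HR2012}
Hansen, B. E. and Racine, J. S. (2012). Jackknife model averaging.
\emph{Journal of Econometrics} 167, 38--46.

\bibitem[Li(1987)]{Li1987}
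Li, K.-C. (1987). Asymptotic optimality for $C_p$, $C_L$, cross-validation and
generalized cross-validation: discrete index set. \emph{Annals of Statistics}
15, 958--975.

\bibitem[Lu and Su(2015)]{LuSu2015}
Lu, X. and Su, L. (2015). Jackknife model averaging for quantile regressions.
\emph{Journal of Econometrics} 188, 40--58.

\bibitem[Merlev\`ede et~al.(2009)]{MPR2009}
Merlev\`ede, F., Peligrad, M. and Rio, E. (2009). Bernstein inequality and
moderate deviations under strong mixing conditions. In \emph{High Dimensional
Probability V: The Luminy Volume}, 273--292. Institute of Mathematical
Statistics.

\bibitem[Modha and Masry(1996)]{MM1996}
Modha, D. S. and Masry, E. (1996). Minimum complexity regression estimation with
weakly dependent observations. \emph{IEEE Transactions on Information Theory}
42, 2133--2145.

\bibitem[Newey(1991)]{Newey1991}
Newey, W. K. (1991). Uniform convergence in probability and stochastic
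equicontinuity. \emph{Econometrica} 59, 1161--1167.

\bibitem[Pisier(1981)]{Pisier1981}
Pisier, G. (1981). Remarques sur un r\'esultat non publi\'e de B. Maurey.
\emph{S\'eminaire d'Analyse Fonctionnelle 1980--1981}, Expos\'e V. \'Ecole
Polytechnique.

\bibitem[Tsybakov(2003)]{Tsybakov2003}
Tsybakov, A. B. (2003). Optimal rates of aggregation. In \emph{Learning Theory
and Kernel Machines}, 303--313. Springer.

\bibitem[Wan et~al.(2010)]{Wan2010}
Wan, A. T. K., Zhang, X. and Zou, G. (2010). Least squares model averaging by
Mallows criterion. \emph{Journal of Econometrics} 156, 277--283.

\bibitem[Wan et~al.(2025)]{WFJ2025}
Wan, Z., Fang, F. and Jiang, B. (2025). High-dimensional model averaging via
cross-validation. arXiv:2506.08451.

\bibitem[Yu et~al.(2026)]{YLZ2026}
Yu, D., Li, W. and Zhang, X. (2026). Optimal model averaging for
high-dimensional models and scaling law. arXiv:2612.20667.

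\bibitem[Yu et~al.(2025)]{YZL2025}
Yu, D., Zhang, X. and Liang, H. (2025). Unified optimal model averaging with a
general loss function based on cross-validation. \emph{Journal of the American
Statistical Association}, doi:10.1080/01621459.2025.2487215. Numbering follows
arXiv:2412.09804.

\bibitem[Zhang et~al.(2013)]{Zhang2013}
Zhang, X., Wan, A. T. K. and Zou, G. (2013). Model averaging by jackknife
criterion in models with dependent data. \emph{Journal of Econometrics} 174,
82--94.

\end{thebibliography}

\end{document}
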